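# A Faint Watermark Dictates What β-VAE Based Architectures Learn

Claude

*Autonomous unpublished manuscript*

## Abstract

Zietlow, Rolínek and Martius (2021) found that small, learned changes to two image datasets impair disentanglement in VAE-based architectures. We prove that much more is true. Take any Lipschitz family of images with $n$ pixels and any standard Gaussian coordinate system on it. We construct a modification that (i) preserves the generating factors, (ii) changes each pixel by $O(\sqrt{\beta/n}\,\log^2 n)$ for $\beta\ge1$, and (iii) **forces every nearly optimal β-VAE to learn the prescribed coordinates**, up to order and signs. Encoders and decoders are arbitrary measurable maps, and the latent space may have spare dimensions. One modified dataset works across a polynomial range of $\beta$, and also for FactorVAE, β-TC-VAE and DIP-VAE-II. In the worst case, the size of the modification is optimal up to the logarithmic factor. The proof rests on a cancellation specific to Gaussian encoders, which determines the optimal representation on curved data.

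## 1 Introduction

Variational autoencoders (Kingma and Welling, 2014; Higgins et al., 2017) often assign the generating factors of a dataset to separate latent coordinates. The data distribution does not determine these factors (Hyvärinen and Pajunen, 1999; Locatello et al., 2019), so some inductive bias must select them.

Zietlow et al. (2021) proposed that this bias lies in the local structure of the data, which in common benchmarks happens to agree with the intended factors. They trained a network to perturb dSprites and Shapes3D by at most $0.1$ and $0.175$ per pixel. The scores of four VAE variants fell, while a contrastive method was unaffected. Their theorem concerns linear models, and so leaves the nonlinear phenomenon open. Does it occur for every dataset? Is it a property of the objective, or only of its training? Which representations can be induced, and how small can the perturbation be?

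We answer these questions for the population objective. **Every representation compatible with the prior can be induced, on every Lipschitz dataset of sufficiently high resolution.** For fixed $\beta$, the perturbation has Euclidean norm $O(\log^2 n)$, whereas an image can have norm $\sqrt n$. It is explicit and requires no pretrained model.

The technical task is to rule out all competing nonlinear models, including discontinuous ones. The alignment of the latent space is decided by loss differences that are polynomially small in $n$. The curvature of our perturbation contributes terms that are only logarithmically small. We show that a Gaussian encoder cannot profit from these larger terms to first order.

## 2 Related work

**The bias of the objective.** Rolínek et al. (2019) traced the orthogonality of decoder Jacobians to the diagonal posterior. Lucas et al. (2019) and Zietlow et al. (2021) relate linear VAEs to PCA. Kumar and Poole (2020) and Allen (2024) study nonlinear decoders through their derivatives. Reizinger et al. (2022) derive the small-noise limit of the loss for regular invertible decoders, and Yacoby et al. (2020) give conditions and examples in which the loss prefers a wrong model. These results do not locate the optimum over unrestricted decoders near an arbitrary dataset.

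**Identifiability.** Factors can be identified under restrictions on the Jacobian, such as local isometry (Horan et al., 2021), conformality (Buchholz et al., 2022), or orthogonality with further conditions (Simon et al., 2026). Buchholz and Schölkopf (2024) prove robustness near local isometries. We place no such restriction on the generator or on the competing models.

**Manipulating data.** Kos et al. (2018) and Kuzina et al. (2021) perturb the inputs of an already trained VAE. Chen et al. (2021) show experimentally that a few added bits can suppress other features in contrastive learning. Our watermark is the positional encoding of Mildenhall et al. (2020); similar curves serve as analog codes (Vaishampayan and Costa, 2003). The idea of changing local geometry by small, fast spirals is due to Nash (1954).

## 3 Background

### 3.1 Variational Autoencoders

The factors $w$ are uniform on $(0,1)^d$, with $d\ge2$. A generator $g$ produces the image $x=g(w)\in\mathbb R^n$. We write $\gamma$ for the standard Gaussian density in any dimension and $|\cdot|$ for the Euclidean norm.

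A *model* with $k\ge d$ latent coordinates consists of an encoder $q_x=\mathcal N(\mu(x),\operatorname{diag}\sigma(x)^2)$ and a decoder $f:\mathbb R^k\to\mathbb R^n$. The maps $\mu,\sigma,f$ need only be measurable. With $z\sim q_x$ and aggregated posterior $\bar q=\mathbb E q_x$, the loss is

$$
\mathcal L=\mathbb E|x-f(z)|^2+\beta\,\mathbb E\,\mathrm{KL}(q_x\|\gamma)+\Omega(\bar q).\tag{1}
$$

The *regularizer* $\Omega$ is any nonnegative functional with $\Omega(\gamma)=0$. The β-VAE has $\Omega=0$. Multiples of the total correlation give FactorVAE (Kim and Mnih, 2018) and β-TC-VAE (Chen et al., 2018). A covariance penalty gives DIP-VAE-II (Kumar et al., 2018). A model is *$t$-optimal* if its loss is within $t$ of the infimum.

### 3.2 Quantifying Disentanglement

A *target* is a measurable map $\tau$ with $\tau(w)\sim\mathcal N(0,I_d)$. The disentangled target is $\Phi^{-1}(w)$, where $\Phi$ is the normal distribution function applied coordinatewise. We measure agreement with a target by

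$$
\operatorname{err}(\mu,\tau)=\min_\Pi\ \mathbb E\,\big|\Pi\mu(x)-(\tau(w),0)\big|^2,
$$

where $\Pi$ ranges over signed permutations of $\mathbb R^k$.

We also use the Mutual Information Gap (MIG; Chen et al., 2018). For each factor, it takes the difference between the two largest mutual informations with a coordinate of $\mu$ and divides by the entropy of the factor. It then averages over factors. We discretize with a fixed odd number, at least three, of bins. These are equiprobable under the uniform law for factors and under $\gamma$ for latents.

## 4 Methods

### 4.1 Dataset Manipulations

Suppose that $g$ takes values in $[0,1]^n$ and is $n^\alpha$-Lipschitz. Let $B\ge1$ be the largest value of $\beta$ of interest, and set

$$
N=\lceil7\alpha\log_2n\rceil,\qquad A_0=\sqrt B\,(\log n)^{3/2},\qquad D=d(4N+3).
$$

The modification has three steps.

1. Put $v=\tau(w)$. If necessary, first approximate $\tau$ by a bijective target with Lipschitz inverse.
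2. Form the vector $\operatorname{code}(v)\in\mathbb R^D$ with entries
$$
A_0\cos(2^j\,i\,v_i),\qquad A_0\sin(2^j\,i\,v_i),\qquad \tanh v_i\qquad(1\le i\le d,\ |j|\le N).
$$
3. Choose $D$ disjoint blocks of $\lfloor n/D\rfloor$ pixels. Let each column of $M\in\mathbb R^{n\times D}$ be a normalized vector of signs on one block, and define
$$
\tilde g(w)=g(w)+M\big(\operatorname{code}(v)-M^\top g(w)\big).\tag{2}
$$

Since $M^\top\tilde g(w)=\operatorname{code}(v)$, each modified image determines its factors exactly. Pixel values are not clipped.

### 4.2 The Induced Latent Coordinate System

**Theorem 1 (Any representation can be induced).** *Fix $2\le d\le k$, $\alpha\ge1$, $\eta>0$ and a target $\tau$. The following holds for all sufficiently large $n$, all $B\in[1,n]$, and every $n^\alpha$-Lipschitz generator $g:(0,1)^d\to[0,1]^n$. There is an injective generator $\tilde g$ of the form (2) with*

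$$
\sup_w\|\tilde g(w)-g(w)\|_\infty\le C_{d,\alpha}\sqrt{B/n}\,\log^2n\tag{3}
$$

*such that, for every $\beta\in[n^{-\alpha},B]$ and every regularizer, every $n^{-20\alpha}$-optimal model for $\tilde g$ satisfies $\operatorname{err}(\mu,\tau)\le\eta$.*

The code moves so quickly with $v$ that it dominates the local geometry of the dataset. Locally, the data then resemble a Gaussian whose standard deviations are proportional to $1,\dots,d$. Its principal axes are the coordinates of $v$.

A bounded code must bend, however, and the bending adds a quartic term to the reconstruction error. A general stochastic encoder could exploit this term by adjusting the kurtosis of its errors. For a Gaussian encoder, the first-order change in kurtosis is a spatial difference of skewness terms, which averages out over the dataset (Lemma 2). Complete proofs are in the supplementary material.

## 5 Consequences

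### 5.1 Effectiveness of Manipulations

**Corollary 1.** *In the setting of Theorem 1, every generator has two modifications satisfying (3). All $n^{-20\alpha}$-optimal models have MIG at least $1-\eta$ on the first, and MIG at most $\eta$ on the second.*

Other methods behave differently. An objective that sees images only through an unrestricted encoder has the same optimal representations, as functions of $w$, for all injective generators. This includes contrastive objectives. Also, a change of $\varepsilon\le1$ per pixel changes the covariance by $O(\varepsilon n)$ in operator norm. Principal directions with eigengaps of order $n$ therefore barely move.

### 5.2 Smaller Modifications

The factor $\sqrt{B/n}$ in (3) cannot be improved.

**Theorem 2 (Smaller modifications can fail).** *For $2\le d\le k$ and $\eta>0$ there is $c>0$ with the following property. Whenever $n\ge1/c$ and $0<\beta\le cn$, there is an injective $n$-Lipschitz generator $g:(0,1)^d\to[0,1]^n$ such that, for every injective measurable $\tilde g$ with*

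$$
\sup_w\|\tilde g(w)-g(w)\|_\infty\le c\sqrt{\beta/n}
$$

*and every regularizer, every $c\beta$-optimal model for $\tilde g$ satisfies $\operatorname{err}(\mu,\Phi^{-1})\le\eta$.*

### 5.3 Robustness over Hyperparameters

The dataset (2) depends on $B$, but not on $\beta$, $k$ or $\Omega$. Retuning these within the range of Theorem 1 cannot restore the original representation. The modification tends to zero whenever $B=o(n/\log^4n)$. For comparison, the total variance of the original dataset is at most $n/4$.

An inverse-polynomial tolerance is necessary for this dataset. Take the reference model of Section A.1, and reverse the second latent coordinate wherever the first is positive, in both the encoder mean and the decoder. The KL term is unchanged. The reconstruction is affected only when $z_1$ and $\mu_1$ have different signs, which has probability $O(n^{-7\alpha})$. For $\Omega=0$ and large $n$, this different representation costs at most $n^{-5\alpha}$ more.

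## 6 Conclusion

The fragility observed by Zietlow et al. (2021) is a property of the VAE objective. At high resolution, a vanishing change to the images can select any representation compatible with the prior. A guarantee of disentanglement for unrestricted optima must therefore depend on details of the data at that scale.

Our results concern near-global optima of the population loss with squared reconstruction error. They are asymptotic in $n$, and Theorem 2 is a worst-case statement. We make no claim about gradient-based training or about temporal priors such as that of SlowVAE. It remains open how much protection a restricted decoder class can give.

---

# Supplementary Material

## A Proofs

### A.1 The Formal Setting

Unless stated otherwise, implicit constants depend only on $d$ and $k$. We write $[x]=\min(1,|x|)$ and $\gamma(\chi)=\int\chi\gamma$. Products and quotients of vectors are coordinatewise.

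Fix $A\ge2$ and an integer $N\ge1$. Choose $L$ so that the frequencies $\omega_j=2^j/L$, $|j|\le N$, satisfy

$$
\sum_jA^2\omega_j^2e^{-\omega_j^2}=1,\qquad \frac1{2A}\le\omega_N\le\frac2A.\tag{4}
$$

This is possible because the sum is at most $1/3$ at the left endpoint and at least $4/e$ at the right one. In particular $2^{N-1}A\le L\le2^{N+1}A$.

Let $\Lambda_0=\operatorname{diag}(1,\dots,d)$ and $\Lambda=L\Lambda_0$. For $v\sim\mathcal N(0,I_d)$, let $u=\Lambda v$, with density $p$. Define

$$
c(s)=A(\cos\omega_js,\ \sin\omega_js)_{|j|\le N},\qquad m(u)=(c(u_1),\dots,c(u_d)).
$$

The data are $(m(u),G(u))$, where $G$ is any $\lambda$-Lipschitz map into a Euclidean space. We regard the encoder as a function of $u$, split the decoder as $(f_m,f_G)$, and use the loss

$$
J=\tfrac12\mathbb E|m(u)-f_m(z)|^2+\tfrac12\mathbb E|G(u)-f_G(z)|^2+\mathbb E\,\mathrm{KL}(q_u\|\gamma).
$$

**The reference model.** Couple $u$ and $z\sim\gamma$ by $u=h^*+r$, where $h^*=(\Lambda^2-I)^{1/2}z_{1:d}$ and $r\sim\gamma$ is independent of $z$. The law of $z$ given $u$ is a diagonal Gaussian. We use it as the encoder, so that $\bar q=\gamma$, and decode by the conditional mean. Put

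$$
\bar c(s)=\int c(s+r)\gamma(r)\,dr,\qquad \kappa(r)=\tfrac12|c(s+r)-\bar c(s)|^2,\qquad V(s)=\tfrac12\operatorname{tr}\operatorname{Cov}_{r\sim\gamma}G(s+r).
$$

The function $\kappa$ does not depend on $s$. The reference model has loss

$$
J^*=\log\det\Lambda+d\,\gamma(\kappa)+\mathbb EV(h^*).
$$

**Proposition 1.** *For all $d\le k$ and $\eta>0$ there is $\vartheta>0$ with the following property. If*

$$
\frac{\log^2L}{A^2}+\frac{\log L}{4^N}+\lambda^2L\log L\le\vartheta,\tag{5}
$$

*then every model with $J\le J^*+\vartheta L^{-2}$ satisfies $\min_\Pi\mathbb E|\Pi\mu(u)-(v,0)|^2\le\eta$.*

**The defect.** Given an encoder and any measurable $h:\mathbb R^k\to\mathbb R^d$, define

$$
P(u,z)=p(u)q_u(z),\qquad Q(u,z)=\gamma(z)\gamma(u-h(z)),\qquad\Delta=\|\sqrt P-\sqrt Q\|_2^2.
$$

The local versions of $\Delta$ are

$$
\rho(u)=\Big[\big\|\sqrt{q_u}-\sqrt{Q(u,\cdot)/p(u)}\big\|_2\Big],
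$$

$$
\delta(u)^2=L^{-4}+\rho(u)^2+\int_{|t|\le2}\rho(u+t)^2dt+\mathbf 1_{|u|>L^2}.
$$

For $|u|\le L^2$ and $|t|\le2$ we have $p(u)\lesssim p(u+t)$. Also $\Pr(|u|>L^2)\lesssim L^{-4}$. Hence, uniformly in $|t|\le2$,

$$
\mathbb E\rho(u+t)^2+\mathbb E\delta(u)^2\lesssim\Delta+L^{-4}.\tag{6}
$$

### A.2 Proof of Theorem 1

For $d\ge2$, every measure-preserving map of the unit cube is an $L^2$ limit of volume-preserving diffeomorphisms of the closed cube (Brenier and Gangbo, 2003). Apply this to $\Phi\circ\tau$ and compose the approximants with $\Phi^{-1}$. This gives bijective targets with Lipschitz inverses that converge to $\tau$ in probability. They have the same Gaussian law, so they converge in $L^2$. After replacing $\eta$ by $\eta/4$, we may therefore assume that $\tau$ has a Lipschitz inverse. Its Lipschitz constant is at most $n^\alpha$ for large $n$.

The image of $g$ has a Euclidean $1$-net of size at most $(1+\sqrt d\,n^\alpha)^d$. Choose the signs in $M$ independently and uniformly. For $x\in[0,1]^n$, Hoeffding's inequality gives $\Pr(|(M^\top x)_l|>s)\le2e^{-s^2/2}$. By a union bound, some choice of signs has

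$$
\sup_w\|M^\top g(w)\|_\infty\le C_{d,\alpha}\sqrt{\log n}.
$$

Each pixel then changes by at most $(A_0+C_{d,\alpha}\sqrt{\log n})\lfloor n/D\rfloor^{-1/2}$. This proves (3).

Now fix $\beta$, put $A=A_0\sqrt{2/\beta}$, and choose $L$ by (4). For large $n$, we have $n^{7\alpha}\le L\le n^{9\alpha}$. In suitable orthonormal coordinates,

$$
\sqrt{2/\beta}\ \tilde g(w)=(m(u),G(u)),
$$

where $G$ collects the rescaled vectors $\tanh v$ and $(I-MM^\top)g(\tau^{-1}(v))$. Under this identification $\mathcal L=\beta J+\Omega(\bar q)$.

We have $\lambda\le3n^{3\alpha}/L$ and $A^2\ge2\log^3n$. The left side of (5) is therefore $O_\alpha(1/\log n)$. The regularizer is nonnegative and vanishes on the reference model, so every $n^{-20\alpha}$-optimal model has

$$
J\le J^*+n^{-19\alpha}\le J^*+n^{-\alpha}L^{-2}.
$$

Proposition 1 applies for large $n$, uniformly in $g$, $B$, $\beta$ and $\Omega$. ∎

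### A.3 Proofs of Corollary 1 and Theorem 2

*Proof of Corollary 1.* As $\operatorname{err}(\mu,\tau)\to0$, the joint law of the binned factors and latents approaches that of the binned $w$ and $(\tau(w),0)$, up to relabeling. Here we use that $0$ is not a bin boundary. The target $\Phi^{-1}$ has MIG $1$. For the second modification, take

$$
\tau_i(w)=\Phi^{-1}\Big(\sum_j\min(i,j)\,w_j\bmod1\Big).
$$

The integer matrix $(\min(i,j))$ has determinant $1$, so this is a target. Its entries are nonzero and $d\ge2$, so each $\tau_i$ is independent of each single $w_j$. Its MIG is $0$. ∎

*Proof of Theorem 2.* Take $\vartheta$ from Proposition 1. Fix a large $N$ and put $A=N^2$, so that (5) holds with $G=0$. Given $\varepsilon>0$, choose a bounded injective Lipschitz map $F$ on the cube whose $L^2$ distance from $w\mapsto(m(\Lambda\Phi^{-1}(w)),0)$ is at most $\varepsilon$. Injectivity is obtained by appending a small multiple of $w$.

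Set $g=\frac12\mathbf 1+\sqrt{\beta/2}\,MF$, where $M$ is a block matrix as in Section 4.1, with one column per coordinate of $F$. For small enough $c\le\varepsilon$, this generator is $n$-Lipschitz and takes values in $[0,1]^n$.

After translation, rotation and scaling by $\sqrt{2/\beta}$, the data $\tilde g(w)$ are within $3\varepsilon$ of $(m(u),0)$ in $L^2$. Since $\tilde g$ is injective, its encoders are exactly the encoders that are functions of $u$. For a fixed such encoder and a fixed decoder, the root mean squared errors on the two datasets differ by at most $3\varepsilon$, and the KL terms agree.

Apply this first to the reference model and then to a $c\beta$-optimal model for $\tilde g$. The latter has $J\le J^*+C\varepsilon$ on $(m(u),0)$, where $C$ depends only on $J^*$. Choose $\varepsilon$ with $C\varepsilon\le\vartheta L^{-2}$. ∎

### A.4 Proof of Proposition 1

We use facts (F1)–(F3) and Lemmas 1 and 2, which are proved in Section A.5. Throughout, $\vartheta$ is small. By (5), $A$ and $L$ are then large, and $L^{-2}\le A^{-2}\lesssim\vartheta$.

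Let $\varpi(u)=\prod_i(\pi(1+u_i^2))^{-1}$ and $\mathcal U=\{\|u\|_\infty\le2^NL\}$. Put $R^2=C_0\log L$ and $S=20R$. Since $2^N\le L$, we can choose $C_0=C_0(d)$ so that

$$
-\log(L^{-6}\varpi)\le R^2/2\ \text{ on }\mathcal U,\qquad\int_{|r|>R}(1+|r|)^4\gamma(r)\,dr\lesssim L^{-4}.
$$

Note that $S^2/A\lesssim\sqrt\vartheta$.

**Step 1: Geometry of the code.** The $j$th block of $\bar c$ is $e^{-\omega_j^2/2}$ times that of $c$. Consequently

$$
|c''|+|c-\bar c|+|c'-\bar c'|\lesssim1/A,\qquad \kappa(r)=\text{const}-\sum_jA^2e^{-\omega_j^2/2}\cos\omega_jr.
$$

We have $\gamma(\kappa)\lesssim1$, and (4) says that $\gamma(\kappa'')=1$. The even function

$$
\psi_0(r)=\kappa(r)-\gamma(\kappa)-\tfrac12(r^2-1)
$$

therefore satisfies $\gamma(\psi_0)=\gamma(\psi_0'')=0$ and $|\psi_0^{(4)}|\lesssim A^{-2}$. Integration gives $|\psi_0^{(l)}(r)|\lesssim A^{-2}(1+|r|)^{4-l}$ for $l\le3$.

Multiply $\psi_0$ by a smooth even cutoff to obtain $\psi$, equal to $\psi_0$ on $[-S,S]$ and supported in $[-2S,2S]$. Then

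$$
\|\psi\|_\infty+S\|\psi'\|_\infty+\|\psi''\|_\infty\lesssim\vartheta,\qquad|\gamma(\psi)|+|\gamma(\psi'')|\lesssim L^{-4}.\tag{7}
$$

The code also separates distant points:

$$
|c(s+r)-c(s)|\ge\min(|r|/\pi,A)\quad\text{for }|r|\le(1+\pi)2^NL.\tag{8}
$$

Indeed, the $j$th block of the difference has norm $2A|\sin(\omega_jr/2)|$. If $\omega_N|r|\le\pi$, use $j=N$. Otherwise some $\omega_j|r|$ lies in $[\pi/2,1+\pi]$.

**Step 2: A pointwise bound for any decoder.** Let $f_i$ be the block of $f_m$ that reconstructs $c(u_i)$. Let $h_i(z)$ be the smallest minimizer of $|f_i(z)-\bar c(s)|$ over the full period $|s|\le\pi2^NL$. This defines $h$, and with it $Q$ and $\Delta$.

Put $r=u-h(z)$ and $b_i=f_i-\bar c(h_i)$. Minimality gives $b_i\perp\bar c'(h_i)$, so

$$
\tfrac12|m(u)-f_m|^2=\sum_i\kappa(r_i)-b\cdot e+\tfrac12|b|^2,\qquad e_i=c(h_i+r_i)-\bar c(h_i)-r_i\bar c'(h_i).
$$

Here $|e|\lesssim(1+|r|^2)/A$, and $\int e\,\gamma(r)\,dr=0$ for each $z$. Set $\tilde b=b\mathbf 1_{|b|\le1}$ and $\varphi=-\tilde b\cdot e\,\mathbf 1_{\|r\|_\infty\le S}$. We claim that, for $u\in\mathcal U$,

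$$
\tfrac12|m(u)-f_m|^2\ge d\big(\gamma(\kappa)-\tfrac12\big)+\tfrac12\min(|r|^2,R^2)+\sum_i\psi(r_i)+\varphi+\tfrac14|\tilde b|^2.\tag{9}
$$

If $\|r\|_\infty\le S$, this follows from the identity above, using $|e|\le1/2$ when $|b|>1$. If some $|r_i|>S$, minimality gives $|\bar c(u_i)-f_i|\ge\frac12|\bar c(u_i)-\bar c(h_i)|$. By (8),

$$
|c(u_i)-f_i|\ge S/(2\pi)-O(1/A)\ge2R.
$$

The left side of (9) is then at least $2R^2$, while the right side is at most $R^2/2+O(1)$.

**Step 3: Adding the KL term.** Define

$$
K(u,z)=\gamma(r)+L^{-6}\varpi(u),\qquad\tilde Q=\frac{\gamma(z)K}{1+L^{-6}},\qquad\mathcal K=\mathrm{KL}(P\|\tilde Q).
$$

The density $\tilde Q$ has $z$-marginal $\gamma$ and is within $2L^{-6}$ of $Q$ in $L^1$. Since KL dominates squared Hellinger distance,

$$
\Delta\le2\mathcal K+4L^{-6},\qquad\mathrm{KL}(\bar q\|\gamma)\le\mathcal K.\tag{10}
$$

The entropy of $p$ is $\log\det\Lambda+\frac d2(1+\log2\pi)$. Hence

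$$
\mathbb E\,\mathrm{KL}(q_u\|\gamma)=\log\det\Lambda+\tfrac d2(1+\log2\pi)+\mathcal K-\log(1+L^{-6})+\mathbb E_P\log K.
$$

On $\mathcal U$ we have $\log K\ge-\frac d2\log2\pi-\frac12\min(|r|^2,R^2)$, which we add to (9). Outside $\mathcal U$ we use $K\ge L^{-6}\varpi$ and the nonnegativity of the reconstruction error. By (5), $\Pr(u\notin\mathcal U)\lesssim L^{-10}$, so this region costs $O(L^{-4})$ by Cauchy–Schwarz. We obtain

$$
\begin{aligned}
\tfrac12\mathbb E|m-f_m|^2+\mathbb E\,\mathrm{KL}(q_u\|\gamma)\ge{}&\log\det\Lambda+d\gamma(\kappa)+\mathcal K-O(L^{-4})\\
&+\mathbb E_P\Big(\sum_i\psi(r_i)+\varphi+\tfrac14|\tilde b|^2\Big).
\end{aligned}\tag{11}
$$

We have $|\varphi|\lesssim\sqrt\vartheta\,|\tilde b|$ and $|\mathbb E_Q\varphi|\lesssim L^{-4}$. Thus (F3) and Young's inequality give

$$
\mathbb E_P\big(\varphi+\tfrac14|\tilde b|^2\big)\ge-O(\sqrt\vartheta\,\Delta+L^{-4}).\tag{12}
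$$

By (7), subtracting an $O(L^{-4})$ multiple of a fixed even bump function from $\psi$ makes $\gamma(\psi'')$ vanish. Lemma 2 then yields

$$
|\mathbb E_P\psi(r_i)|\lesssim\vartheta(\Delta+L^{-2}).\tag{13}
$$

**Step 4: The image content.** From

$$
V(s)=\tfrac14\iint|G(x)-G(x')|^2\gamma(x-s)\gamma(x'-s)\,dx\,dx'
$$

we get $|V|+|\nabla V|\lesssim\lambda^2$. Let $\Theta=\frac12\min(|G(u)-f_G(z)|^2,\,9\lambda^2R^2)$. For every $z$,

$$
\int\Theta\,\gamma(u-h)\,du\ge V(h)-O(\lambda^2L^{-4}).
$$

To check this, suppose first that $|f_G-G(h)|\le2\lambda R$. The cap then acts only where $|r|>R$, and there $|G-f_G|\le3\lambda|r|$. The uncapped integral is at least $V(h)$. In the other case, $\Theta\ge\lambda^2R^2/2$ on $|r|\le R$, which suffices because $R$ is large.

Apply (F3) to $\Theta$ and to $V(h)$. This gives

$$
\mathbb E_P\Theta\ge\mathbb E_PV(h)-O\big(\lambda^2R^2\sqrt\Delta+\lambda^2L^{-4}\big).
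$$

By Lemma 1(c), (6) and $\mathbb E|\Lambda^{-2}u|\lesssim1/L$, the quantity $\mathbb E_PV(h)$ is within $O(\lambda^2(\sqrt\Delta+1/L))$ of the mean of $V$ under $\mathcal N(0,\Lambda^2+I)$. That law is within $O(L^{-2})$ of the law of $h^*$ in total variation. Since $\lambda^2R^2\lesssim\vartheta/L$,

$$
\tfrac12\mathbb E|G-f_G|^2\ge\mathbb EV(h^*)-O\big(\vartheta(\Delta+L^{-2})\big).\tag{14}
$$

Combining (11)–(14) gives $J-J^*\ge\mathcal K-O(\sqrt\vartheta\,\Delta+\vartheta L^{-2})$. By (10) and the assumption on $J$,

$$
\Delta+\mathrm{KL}(\bar q\|\gamma)\lesssim\vartheta L^{-2}.\tag{15}
$$

**Step 5: From local to global alignment.** Suppose the proposition fails along a sequence with $\vartheta\to0$. By (6) and (15), $\varepsilon:=L(\mathbb E\delta^2)^{1/2}\to0$.

Draw $u,u'$ independently from $p$. Divide the segment between them into $\ell=\lceil L\varepsilon^{-1/4}\rceil$ equal steps, with vertices $u_0,\dots,u_\ell$. Each vertex has density at most $2^{d/2}p$, so $\mathbb E\sum_l\delta(u_l)\lesssim\varepsilon^{3/4}$. With probability tending to one, the steps have length at most $1$ and $\sum_l\delta(u_l)\le\varepsilon^{1/2}$.

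On this event, Lemma 1(a,d) shows that $\log\sigma$ and the frame $T$ vary by $O(\varepsilon^{1/2})$ over the vertices. Summing the increments of $\mu$ gives

$$
\frac{\mu(u')-\mu(u)}{L\sigma(u)}=T(u)^\top\frac{u'-u}L+O(\varepsilon^{1/4}).\tag{16}
$$

Fix $u$ so that the event has conditional probability tending to one. Relabel the latents so that the nonzero columns of $T(u)$ come first. The frame $T(u')$ has the same zero columns. By Lemma 1(b), $\mu_j(u')\to0$ and $\sigma_j(u')\to1$ in probability for $j>d$.

Along a subsequence, the nonzero columns of $T(u)$ converge to an orthogonal matrix $U$. Put $\Gamma=\operatorname{diag}(1/(L\sigma_j(u)))_{j\le d}$, write $u'=\Lambda v$, and sample $z\sim q_{u'}$. By (16), there are deterministic vectors $b$ such that

$$
\Gamma z_{1:d}=\Gamma\mu_{1:d}(u')+o_P(1)=U^\top\Lambda_0v+b+o_P(1).
$$

By (15), the law of $z$ approaches $\gamma$ in total variation. Hence $\mathcal N(-b,\Gamma^2)$ converges weakly to $\mathcal N(0,U^\top\Lambda_0^2U)$. It follows that $b\to0$ and $\Gamma\to U^\top\Lambda_0U$. This limit is diagonal and $\Lambda_0$ has distinct entries, so $U$ is a signed permutation. We conclude that $\mu(u')\to(U^\top v,0)$ in probability.

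Finally, Talagrand's (1996) inequality $W_2^2(\bar q,\gamma)\le2\,\mathrm{KL}(\bar q\|\gamma)$ gives

$$
\mathbb E|\mu|^2+\mathbb E|\sigma|^2=\mathbb E|z|^2\to k.
$$

Since $\liminf\mathbb E|\sigma|^2\ge k-d$, we get $\limsup\mathbb E|\mu|^2\le d$. The convergence of $\mu$ therefore holds in $L^2$, a contradiction. ∎

### A.5 Auxiliary Statements

We use three elementary facts.

**(F1)** For $a,b>0$, $\ \max(a,b)\,[\log(a/b)]^2\lesssim(\sqrt a-\sqrt b)^2$.

**(F2)** Let $F$ be a polynomial of degree at most four, with coefficient norm $\|F\|$. Then $\min(1,\|F\|^2)\lesssim\int[F(x)]^2dx$, where the integral is over the unit ball or any half of it. For $\|F\|=1$ this follows from compactness. Scaling and monotonicity give the other cases.

**(F3)** For densities $a,b$ with $H=\|\sqrt a-\sqrt b\|_2$,

$$
\Big|\int\phi\,(a-b)\Big|\le2H\Big(\int\phi^2a\Big)^{1/2}+\|\phi\|_\infty H^2.
$$

This follows from $a-b=2\sqrt a(\sqrt a-\sqrt b)-(\sqrt a-\sqrt b)^2$.

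The next two lemmas hold for every diagonal Gaussian encoder and every measurable $h$. A *frame* is a $d\times k$ matrix with $d$ orthonormal columns and $k-d$ zero columns.

**Lemma 1 (Local rigidity).** *There is a measurable choice of frames $T=T(u)$ with the following properties. Write $\delta=\delta(u)$ and*

$$
y(\xi)=h(\mu(u)+\sigma(u)\xi)-u+\Lambda^{-2}u.
$$

*(a) For $|t|\le2$,*

$$
\Big[\frac{\sigma(u+t)}{\sigma(u)}-\mathbf 1\Big]+\Big[\frac{\mu(u+t)-\mu(u)}{\sigma(u)}-T^\top t\Big]\lesssim\delta+\rho(u+t).
$$

*(b) If column $j$ of $T$ is zero, then $[\mu_j(u)]+[\sigma_j(u)-1]\lesssim\delta$.*

*(c) For $|s|\le1$, $\ \int[y(\xi)-T\xi]^2\,\gamma(\xi-T^\top s)\,d\xi\lesssim\delta^2$.*

*(d) If $|u'-u|\le1$, then $\|T(u')-T(u)\|\lesssim\delta(u)+\delta(u')$.*

*Proof.* All left sides are bounded, so we may assume that $\delta$ is below a small constant. Then $\zeta=\Lambda^{-2}u$ has norm at most $1$.

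Let $q_t$ and $\nu_t$ be the densities $q_{u+t}$ and $Q(u+t,\cdot)/p(u+t)$, transported to the coordinate $\xi=(z-\mu(u))/\sigma(u)$. Put $\rho_t=\rho(u+t)$. Then $q_0=\gamma$ and

$$
\nu_t=\nu_0\exp\big(t\cdot y-\tfrac12|t|^2+\tfrac12|\Lambda^{-1}t|^2\big).\tag{17}
$$

Write $\|F\|_*^2=\int_{|\xi|\le1}[F]^2$. This quantity satisfies the triangle inequality, and (F1) gives $\|\log(\nu_0/\gamma)\|_*\lesssim\delta$.

*Approximating $y$ by a polynomial.* By Markov's inequality, there is a point $t_i$ within $1/(2d)$ of the $i$th basis vector with $\rho_{t_i}+\rho_{t_i/2}\lesssim\delta$. By (17), $\sqrt{\nu_0\nu_t}\ge e^{-|t|^2/8}\nu_{t/2}$. Therefore

$$
\int\sqrt{\gamma\,q_{t_i}}\ge e^{-|t_i|^2/8}-O(\delta)\ge\tfrac12.
$$

So the means and log-variances of the Gaussians $q_{t_i}$ are bounded.

The function $\ell_t=\log(q_t/\gamma)+|t|^2/2$ is a quadratic polynomial without mixed terms. The equations $t_i\cdot Y=\ell_{t_i}$ thus define a map

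$$
Y(\xi)=a_0+\sum_{j=1}^ka_j\xi_j+\sum_{j=1}^kb_j\xi_j^2
$$

with bounded coefficients in $\mathbb R^d$. By (F1) and (17), $\|\ell_{t_i}-t_i\cdot y\|_*\lesssim\delta$. Hence $\|y-Y\|_*\lesssim\delta$.

Outside a subset of the unit ball of measure $O(\delta^2)$, both $|y-Y|$ and $|\log(\nu_0/\gamma)|$ are at most $1$. There $\nu_t\gtrsim1$ for all $|t|\le2$. Applying (F1), (17) and then (F2), we obtain

$$
\min(1,\|\ell_t-t\cdot Y\|)\lesssim\delta+\rho_t.\tag{18}
$$

*Using the prior.* We have

$$
2\log(\gamma/\nu_0)=|y-\zeta|^2+|\mu+\sigma\xi|^2-|\xi|^2+\text{const}.
$$

Replacing $y$ by $Y$ changes this by $O(\delta)$ in $\|\cdot\|_*$. By (F2), all coefficients of the resulting polynomial are $O(\delta)$. For $1\le i,j\le k$, the following are therefore $O(\delta)$:

$$
\begin{gathered}
|b_j|^2,\qquad a_i\cdot b_j,\qquad a_i\cdot a_j\ \ (i\ne j),\\
|a_j|^2+2(a_0-\zeta)\cdot b_j+\sigma_j^2-1,\qquad(a_0-\zeta)\cdot a_j+\mu_j\sigma_j.
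\end{gathered}\tag{19}
$$

Let $a$ be the matrix with columns $a_1,\dots,a_k$, and put $b=\max_j|b_j|\lesssim\sqrt\delta$.

*Using normalization.* If $\rho_t$ is small, compare the quadratic and linear coefficients in (18). Up to $O(b+\delta+\rho_t)$, the Gaussian $q_t$ has unit variances and mean $a^\top t$. Comparing constant coefficients then gives

$$
\big[t\cdot a_0+\tfrac12(|a^\top t|^2-|t|^2)\big]\lesssim b+\delta+\rho_t.
$$

This bound is trivial if $\rho_t$ is not small. Applying (F2) in the variable $t$ yields $aa^\top=I+O(b+\delta)$. In particular $aa^\top\succeq I/2$. Since $a^\top b_j=O(\delta)$ by (19), the bound on $b$ improves to $b\lesssim\delta$.

The matrix $a^\top a$ is now within $O(\delta)$ both of a diagonal matrix and of a projection of rank $d$. Thus $d$ columns of $a$ are within $O(\delta)$ of an orthonormal basis. The other columns have inner products $O(\delta)$ with these, so their norms are $O(\delta)$. Hence $a=T+O(\delta)$ for a frame $T$. The coefficient comparison now gives (a), and the second line of (19) gives (b).

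*Proof of (c).* Put $\gamma_t=\gamma(\cdot-T^\top t)$. By (a),

$$
\|\sqrt{q_t}-\sqrt{\gamma_t}\|_2\lesssim\delta+\rho_t.\tag{20}
$$

Applying (F1) to $\nu_t$ and $\gamma_t$, and using (17), gives

$$
\int\big[\log(\nu_0/\gamma)+t\cdot(y-T\xi)\big]^2\gamma_t\,d\xi\lesssim\delta^2+\rho_t^2.
$$

Integrate over $|t-s|\le1$ and exchange the integrals. For fixed $\xi$, we have $\gamma_t(\xi)\ge e^{-1/2}\gamma_s(\xi)$ on the half-ball where $(t-s)\cdot(T\xi-s)\ge0$. The expression in brackets is affine in $t$, with gradient $y-T\xi$. So (F2) on this half-ball proves (c).

*Proof of (d).* We may assume that $\delta(u')$ is small too. For $|t|\le1$, compute $\mu(u'+t)-\mu(u')$ by (a), once with base point $u'$ and once with base point $u$. This gives

$$
\big[(T(u')-T(u))^\top t\big]\lesssim\delta(u)+\delta(u')+\rho(u'+t).
$$

Now apply (F2) in $t$.

For measurability, fix a finite $L^{-2}$-net of frames and choose its first minimizer of the integral in (c) with $s=0$. By (F2), this frame is within $O(\delta)$ of the one constructed above, so only the constants change. ∎

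Fact (F3) alone would bound the left side of the next lemma by a multiple of $\sqrt\Delta$. The improvement to $\Delta$ is what allows the curvature term to be absorbed in (15).

**Lemma 2 (Kurtosis cancels to first order).** *Let $\psi\in C^2(\mathbb R)$ be even and supported in $[-S,S]$, with $S\ge1$ and $\gamma(\psi'')=0$. Then, for each $i$,*

$$
\big|\mathbb E_P\psi(h_i(z)-u_i)-\gamma(\psi)\big|\lesssim\big(S\|\psi'\|_\infty+\|\psi''\|_\infty\big)(\Delta+L^{-2}).
$$

*Proof.* Normalize the first factor on the right to $1$. Put $\Delta'=\Delta+L^{-2}$ and $\hat\delta(u)=\delta(u)+|\Lambda^{-2}u|$. By (6), $\mathbb E\hat\delta^2\lesssim\Delta'$.

Call $\chi$ *admissible* if $\|\chi\|_{C^2}\lesssim1$ and $\gamma(\chi)=\gamma(\chi')=\gamma(\chi'')=0$. Define

$$
F_\chi(u)=\mathbb E_{z\sim q_u}\chi(h_i(z)-u_i).
$$

*A first-order expansion.* Use the coordinates of Lemma 1 at $u$, and let $x=(T\xi)_i$. Let $e_u(\xi)$ be $h_i-u_i-x$, clipped to $[-1,1]$. For $s\in[0,1]$, let $t$ be $s$ times the $i$th basis vector. Lemma 1(c) gives $\int e_u^2\gamma_t\lesssim\hat\delta^2$. By Taylor's theorem,

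$$
\chi(h_i-u_i-s)=\chi(x-s)+\chi'(x-s)e_u+O(e_u^2).
$$

This also holds where clipping occurs, because $\chi$ and $\chi'$ are bounded.

Integrate against $q_t$. If $\delta+\rho_t$ is small, Lemma 1(a) shows that $x-s$ is Gaussian with mean $O(\delta+\rho_t)$ and variance $1+O(\delta+\rho_t)$. At $\mathcal N(0,1)$, the derivatives of the expectation of $\chi$ in the mean and the variance are $\gamma(\chi')=0$ and $\gamma(\chi'')/2=0$. The first term therefore contributes $O(\delta^2+\rho_t^2)$. This bound is trivial if $\delta+\rho_t$ is not small.

In the other two terms, (20) and (F3) let us replace $q_t$ by $\gamma_t$ at a cost of $O(\hat\delta^2+\rho_t^2)$. Let $\bar e_u(x)$ be the conditional mean of $e_u$ given $x$ under $\gamma$. It is the same under $\gamma_t$, which shifts only the direction of $x$. Hence

$$
F_\chi(u+t)=\int(\gamma\chi')(x-s)\,\bar e_u(x)\,dx+O\big(\hat\delta(u)^2+\rho(u+t)^2\big).
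$$

*Averaging over the data.* The case $s=0$ and the boundedness of $\chi$ give $|F_\chi|\lesssim\hat\delta$. Moreover,

$$
\int\frac{(p(u-t)-p(u))^2}{p(u)}\,du=e^{|\Lambda^{-1}t|^2}-1\lesssim L^{-2}.
$$

By Cauchy–Schwarz, $|\mathbb EF_\chi(u+t)-\mathbb EF_\chi(u)|\lesssim\sqrt{\Delta'}/L\le\Delta'$. Put $\bar e=\mathbb E_u\bar e_u$, which depends on neither $\chi$ nor $s$. Using (6), we obtain

$$
\mathbb EF_\chi=\int(\gamma\chi')(x-s)\,\bar e(x)\,dx+O(\Delta')\qquad\text{for every }s\in[0,1].\tag{21}
$$

*The cancellation.* The function $\chi=\psi-\gamma(\psi)$ is admissible. As in Stein's (1972) method, set

$$
W(x)=\int_{-\infty}^x\gamma\psi',\qquad\Psi(x)=\int_0^x\frac W\gamma.
$$

The function $W$ is even and supported in $[-S,S]$. The Gaussian tail bound gives $|\Psi'(x)|\lesssim\|\psi'\|_\infty/(1+|x|)$, and $\Psi''=\psi'+x\Psi'$. Thus $\|\Psi\|_{C^2}\lesssim1$. Since $\Psi$ is odd, $\gamma(\Psi)=\gamma(\Psi'')=0$. Also $\gamma(\Psi')=\int W=-\gamma(\psi'')=0$. So $\Psi$ is admissible too.

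Average (21) for $\chi$ over $s\in[0,1]$. Since $\gamma\chi'=W'$,

$$
\mathbb EF_\chi=\int W(x)\,\bar e(x)\,dx-\int W(x-1)\,\bar e(x)\,dx+O(\Delta').
$$

But $W=\gamma\Psi'$. By (21) for $\Psi$, at $s=0$ and at $s=1$, both integrals equal $\mathbb EF_\Psi+O(\Delta')$. They cancel, leaving $\mathbb EF_\chi=O(\Delta')$. ∎
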